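# A complete criterion for generic causal identifiability on Chain Event Graphs with uncoloured histories and recorded treatment stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient topological conditions for the effect of a singular manipulation of a Chain Event Graph to be identifiable from a collection of observable events. We assume that the graph has no colours upstream of the manipulation, and that the observable events are upstream and ordered in time. Treated units also reveal their treatment stage and outcome, while untreated units reveal only the observable events. In this setting the effect is identified at almost every parameter value if two maximum flows are equal, and at almost none otherwise. Equality gives an explicit formula, even when no Back Door partition is observable. When the observable events are positions, we also characterise identifiability at every positive parameter value, and show that it is coNP-complete. Finally, allowing upstream colours, or observing downstream positions for untreated units, makes generic identifiability at least as hard as Edmonds' problem.

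*Keywords:* Back Door theorem; Causal identifiability; Chain Event Graph; Disjoint paths; Shadow variable

## 1. Introduction

A Chain Event Graph (CEG) [17] represents a process as a random path through a directed acyclic graph. Its causal version [19] allows both the manipulated variable and the value given to it to vary from path to path. Thwaites [18] proved Back Door and Front Door theorems for these *singular* manipulations, with blocking sets made of events. Those theorems give sufficient conditions. The same paper asks for conditions that are also necessary, stated in terms of the observable events and the topology of the unmanipulated graph.

For Bayesian Networks the corresponding question has a full answer [7,16,20]. With context-specific independence, deciding non-identifiability is NP-hard [21]. A complete algorithm is known when the contexts are observed root variables [15], and sound procedures apply more widely [2,21]. These works divide *variables* into observed and hidden ones. Later causal analysis on CEGs has continued to use Back Door partitions [25].

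We answer the question in a setting typified by a drug register. A prescription states the circumstances in which it was issued, and its recipient is followed up. For everyone else only some routine events are known, and these need not remove the confounding. We assume that the CEG is uncoloured before treatment, and that the routine events precede treatment and can be ordered in time. The pre-treatment process may thus be any event tree, or a hidden Markov chain with time-varying probabilities and any pattern of impossible transitions. The colouring after treatment is arbitrary.

In this setting our main result, Theorem 1, decides generic identifiability by comparing the sizes of two systems of paths. It concerns identification by any method, and not the validity of a particular formula. Under similar assumptions it extends to several rounds of treatment. Theorem 2 gives a different criterion for identifiability at every positive parameter value, when the observable events are positions. Theorem 3 shows that a deterministic polynomial-time criterion for general CEGs would imply new circuit lower bounds.

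The closest statistical work is on shadow variables. D'Haultfœuille [3] obtained identification under a completeness condition. Li, Miao and Tchetgen Tchetgen [12] gave a necessary and sufficient operator condition for identifying a mean in the nonparametric model, together with a representer formula. Our Lemma 2 and formula (3.2) are finite versions of their results, with the addition that the alternative distributions can be kept inside the CEG model. What is new here is deciding from the graph when that condition holds.

Disjoint paths govern generic ranks in linear networks [5,13,23] and identifiability in such networks [6], although measuring and exciting only part of a network is harder [11]. Conditions for all nonzero weights appear in [24]. A multi-layer unfolding like ours has been used for switched linear systems [26], and our sign arguments are in the tradition of [9].

Section 2 sets out the model. Section 3 treats generic identifiability and Section 4 identifiability at every parameter value. Section 5 gives the hardness result and Section 6 discusses what remains open. Proofs are in Appendix A.

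## 2. Definitions and notation

A CEG is a finite directed acyclic graph, possibly with parallel edges, in which every vertex lies on a path from the root $w_0$ to the sink $w_\infty$. The vertices other than the sink are *positions*. They are partitioned into *stages*, and no path meets a stage twice. The edges leaving the positions of a stage are matched by *colours*, and matched edges have equal probabilities. A position is *uncoloured* if it forms a stage by itself. We do not insist that positions with identical futures be merged.

A parameter $\theta$ gives a probability vector to each stage. The set of parameters with all entries positive is $\Theta$, and "almost every" refers to Lebesgue measure on $\Theta$. The probability $\pi$ of a root-to-sink path is the product of its edge probabilities $\theta_e$. For a position, an edge, or a set of either, $\Lambda(\cdot)$ is the set of root-to-sink paths that meet it.

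### 2.1. Manipulations and response classes

A singular manipulation is given by a set $W$ of positions that every root-to-sink path meets exactly once, and a chosen edge $e_w$ leaving each $w\in W$. It gives the chosen edges probability one. We assume that $w_0\notin W$ and that each $w\in W$ has at least two outgoing edges. A unit is *treated* if its path lies in $\Lambda_x=\bigcup_w\Lambda(e_w)$.

Every position outside $W$ is either *upstream* or *downstream* of $W$. An edge is upstream or downstream according to its tail. A *history* is a path from $w_0$ to $W$.

The effect event is $\Lambda_y=\Lambda(S_y)$, for a set $S_y$ of downstream edges. With $r_w=\pi(\Lambda_y\mid\Lambda(e_w))$, the *effect* is

$$T(\theta)=\pi(\Lambda_y\parallel\Lambda_x)=\sum_{w\in W}\pi(\Lambda(w))\,r_w .$$

Our structural assumption is the following.

**(A)** Every upstream position is uncoloured. The set $W$ is a union of stages, and the chosen edges within a stage have the same colour.

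Let $U$ be the set of stages in $W$, let $u(w)$ be the stage of $w$, and let $\alpha_u$ be the probability of the chosen colour at $u$. The upstream, treatment and downstream parameters vary independently.

**Definition 1** (*Response class*). Positions $w,w'\in W$ are in the same *response class* if $r_w=r_{w'}$ throughout $\Theta$. The common response probability in class $c$ is written $r_c$.

The classes can be read from the coloured graph.

**Lemma 1.** *Positions $w,w'$ are in different classes if and only if there are paths from the heads of $e_w$ and $e_{w'}$ to the sink which take the same colour at every stage they both meet, and exactly one of which uses $S_y$.*

### 2.2. Observable events

The observable events are $\Lambda(S_1),\dots,\Lambda(S_m)$, where each $S_j$ is a set of upstream edges. The *record* of a path or subpath is the set of $j$ for which it uses an edge of $S_j$. The event that the record equals $z$ is $\Lambda_z$.

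**(B)** The events are *dated*: there is a positive integer function $\tau$ on the upstream edges which increases strictly along every history and is constant on each $S_j$.

Any collection of position events $\Lambda(v)$, with $v$ upstream or in $W$, is dated. To see this, let $\tau(e)$ be the place of the head of $e$ in a topological order. In a CEG whose layers correspond to variables, any unions of edges within single layers are dated. This covers coarsened variables, and variables measured only in certain contexts.

**(C)** For every unit we observe its record and whether it is treated. For an untreated unit we observe nothing else. For a treated unit we observe at least its stage $u$ and whether $\Lambda_y$ occurs, and at most its whole path.

The *data* are the distribution of what is observed.

**Definition 2** (*Identification*). The effect is *identified at* $\theta$ if $T(\theta')=T(\theta)$ for every $\theta'\in\Theta$ giving the same data as $\theta$.

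## 3. The Linkage theorem

Define a matrix $P$ and a row vector $b$ by

$$P(z,u)=\pi(\Lambda_z\cap\Lambda(u)),\qquad b(u)=\sum_{w\in u}\pi(\Lambda(w))\,r_w .$$

The data determine column $u$ of $P$, and the entry $b(u)$, up to the common factor $\alpha_u$. In particular they determine the rank of $P$.

**Lemma 2.** *Assume (A)–(C). The values of $T$ at parameters giving the same data as $\theta$ are exactly the numbers $T(\theta)+b\cdot h$, where $h\in\mathbb R^U$ satisfies $Ph=0$ and $1+h_u>\alpha_u$ for all $u$. Hence the effect is identified at $\theta$ if and only if $b$ lies in the row space of $P$.*

The matrix $P$ can have exponentially many rows. Its entries share parameters with each other and with $b$, so its pattern of zeros does not settle the condition. We now replace the condition by one on paths.

### 3.1. Separated histories

**Definition 3** (*Linkage*). Two histories are *separated* if, for every position they share, their sections after that position have different records. They are *weakly separated* if they are separated or end in different response classes.

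A *linkage* is a set of pairwise separated histories ending in distinct stages. A *weak linkage* is a set of pairwise weakly separated histories ending in distinct stages. The largest sizes of a linkage and of a weak linkage are $\nu$ and $\nu^+$.

Histories in a linkage may therefore meet, provided that something observable distinguishes them afterwards. Clearly $\nu\le\nu^+\le|U|$.

Let $P_c(z,u)=\pi(\Lambda_z\cap\Lambda(u)\cap\Lambda(c))$, and let $P^+$ be the matrix obtained by stacking the $P_c$. Then

$$P=\sum_cP_c,\qquad b=\sum_c r_c\,\mathbf 1^{\mathsf T}P_c .$$

**Lemma 3.** *Assume (A) and (B). The ranks of $P$ and $P^+$ are at most $\nu$ and $\nu^+$ respectively, with equality almost everywhere. The minor of $P$ indexed by the records and stages of any linkage is nonzero almost everywhere.*

### 3.2. A Linkage theorem for singular manipulations

**Theorem 1** (*Linkage theorem*). *Assume (A)–(C).*

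*(i) If $\nu=\nu^+$, the effect is identified at every $\theta$ at which $P$ has rank $\nu$, and so almost everywhere. At such $\theta$ the equations*

$$\sum_z g(z)\,\pi(\Lambda_z\mid\Lambda_x,\Lambda(u))=\pi(\Lambda_y\mid\Lambda_x,\Lambda(u)),\qquad u\in U,\tag{3.1}$$

*have a solution $g$, and every solution satisfies*

$$\pi(\Lambda_y\parallel\Lambda_x)=\sum_z g(z)\,\pi(\Lambda_z).\tag{3.2}$$

*For almost every $\theta$, $g$ can be supported on the $\nu$ records of any largest linkage.*

*(ii) If $\nu<\nu^+$, the effect is identified at almost no $\theta$, even if the whole path of every treated unit is observed.*

Part (ii) remains true if less is observed. So $\nu=\nu^+$ is necessary for generic identification even when treatment stages are not recorded.

Assumption (C) can also be relaxed in the other direction. Suppose that each $w\in W$ has one unchosen edge, leading to an uncoloured outcome position of its own, and that these positions have a common set of outcomes and lead to the sink. Then observing the outcomes of untreated units does not change the set of $\theta$ at which the effect is identified. This is shown after the proof of Lemma 2.

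The partition into response classes always satisfies the Back Door identity of [18], since $T=\sum_c r_c\,\pi(\Lambda(c))$. It need not be observable. Nevertheless it accounts for all generic identification.

**Corollary 1.** *Assume (A)–(C), and suppose that the position $w$ of each treated unit is observed. The effect is identified almost everywhere if and only if every $r_c$ and every $\pi(\Lambda(c))$ is identified almost everywhere.*

### 3.3. Checking the condition

**Proposition 1.** *Assume (A) and (B). Given the response classes, a largest linkage and a largest weak linkage can be found in deterministic polynomial time. The classes can be found in randomised polynomial time. They can be found deterministically in polynomial time if the downstream stages can be numbered so as to increase along every path.*

The last condition holds if the downstream positions are uncoloured, or if each stage lies within one layer of a layered CEG. The algorithm computes a maximum flow in an exponentially large network while inspecting only a small part of it.

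**Example 1** (*Using the Linkage theorem*). A disease is mild or severe, and a symptom appears with a probability depending on severity. Mild cases then pass through a common position $v$, from which they are sent to clinic $w_1$ or clinic $w_2$. Severe cases go to a hospital $w_3$.

Each of the three has its own treatment probability. The response to treatment depends only on severity, so the classes are $\{w_1,w_2\}$ and $\{w_3\}$. The symptom is the only observable event, and a prescription shows where it was issued.

There are two records, so $\nu\le2$. The histories (mild, symptom, $w_1$) and (severe, no symptom, $w_3$) are separated, so $\nu=2$. Histories ending at $w_1$ and $w_2$ share $v$, have empty records after it, and end in the same class. Thus $\nu^+=2$.

Let $s$ be the prevalence of the symptom, and $s_i$ its prevalence among those treated at $w_i$. When $s_1\ne s_3$, formula (3.2) gives

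$$T=r_{w_1}+(r_{w_3}-r_{w_1})\,\frac{s-s_1}{s_3-s_1}.$$

The symptom does not define a Back Door partition, and neither clinic's treatment probability is identified.

Two small changes destroy generic identification.

- Suppose that the clinics have different response probabilities. Then $\nu=2$ and $\nu^+=3$, however many symptoms are observed before $v$.
- Suppose instead that the clinic is chosen first, and that each clinic has its own probability of detecting the symptom. Then the histories (clinic 1, symptom), (clinic 2, no symptom) and (hospital, symptom) form a weak linkage. Again $\nu^+=3>\nu$.

### 3.4. Repeated manipulations

Now force edges at sets $W_1,\dots,W_n$, which every path of the manipulated CEG meets once each and in this order. Assume that each $W_j$ is a union of stages, with one chosen colour per stage and at least one unchosen colour. Assume that all other positions preceding $W_n$ in the manipulated CEG are uncoloured, and that $S_y$ follows $W_n$.

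A dated family of events is given before the first round and between each pair of consecutive rounds. A unit is followed until it first declines a chosen edge. Until then we observe these events and the chosen edges it takes. If it takes all $n$, we observe whether $\Lambda_y$ occurs.

Form $\mathcal C_j$ from the manipulated CEG by restoring the unchosen edges at $W_j$ and directing them to the sink. Its observable events are the given events preceding $W_j$, together with the individual chosen edges of earlier rounds. Positions of the other rounds now have one outgoing edge, and we regard them as uncoloured. The manipulation of $\mathcal C_j$ at $W_j$ is singular.

**Corollary 2.** *Under the assumptions of this subsection, the effect of the repeated manipulation is identified almost everywhere if $\nu=\nu^+$ in every $\mathcal C_j$, and almost nowhere otherwise.*

## 4. Identifiability at every parameter value

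The formula in Example 1 fails when $s_1=s_3$. We now ask when there are no exceptional parameters. Suppose that the observable events are $\Lambda(v)$ for $v$ in a set $O$ of positions, each upstream or in $W$. We include $w_0$ in $O$.

**Definition 4** (*Signing*). A *signing* gives each upstream position and each member of $W$ a sign in $\{-1,0,1\}$, so that:

1. members of $O$ have sign $0$, and members of a stage in $U$ have equal signs;
2. an upstream position of nonzero sign has a child of the same sign;
3. an upstream position of sign $0$ has a positive child if and only if it has a negative child.

It is *confounding* if two paths lead from one upstream position to different response classes, with every position after the first having nonzero sign.

**Theorem 2.** *Assume (A)–(C), with observable events given by a set $O$ of positions. The effect is identified at every $\theta\in\Theta$ if and only if there is no confounding signing. Deciding this is coNP-complete, and remains so for CEGs with no colours.*

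A confounding signing plays the part that a hedge [16] plays for Bayesian Networks. If zero probabilities are also admitted, the answer is elementary and only the Back Door formula survives.

**Proposition 2.** *Assume (A)–(C), and enlarge $\Theta$ to all parameters with $0<\alpha_u<1$ for every $u$. The effect is identified everywhere if and only if any two histories with the same record end in the same stage or the same class. In that case $\{\Lambda_z\}$ is a Back Door partition.*

## 5. Limits of topological criteria

*Edmonds' problem* [4] asks whether a square matrix of constants and indeterminates has a determinant that is not identically zero. Constants $0,\pm1$ suffice to encode identity testing for arithmetic formulas [22]. Kabanets and Impagliazzo [8] showed that if the problem is solvable in deterministic polynomial time, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size.

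**Theorem 3.** *Edmonds' problem with constants $0,\pm1$ reduces in polynomial time to deciding whether the effect of a singular manipulation is identified almost everywhere, in each of the following settings.*

*(a) Assumptions (A)–(C) hold, except that upstream positions may be coloured.*

*(b) The CEG has no colours, treated units are fully observed, and the observable events are positions. Some of these positions are downstream, and are observed for untreated units too.*

A necessary and sufficient condition for either setting, checkable in deterministic polynomial time, would therefore prove one of these lower bounds.

## 6. Discussion

Under (A)–(C), the answer to the question in [18] depends on which parameters must be covered. If zero probabilities are allowed, the observable events must themselves form a Back Door partition. If all positive parameters must be covered, and the events are positions, the obstruction is a confounding signing. If a null set may be excluded, the criterion is $\nu=\nu^+$.

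We have not characterised identifiability for arbitrary CEGs. Our setting does not contain the Front Door theorem or the downstream Back Door partitions of [18], both of which use the later development of untreated units. Theorem 3 gives an obstacle to any efficient criterion covering all such observations.

When treatment stages are not recorded, our condition is necessary, but we do not know a necessary and sufficient one. It would also be useful to find a cheapest family of events for which $\nu=\nu^+$, and to extend Theorem 2 to all dated events.

## Appendix A

**Proof of Lemma 1.** No path meets a stage twice, so $r_w-r_{w'}$ is affine in the probability vector of each stage. It therefore vanishes identically if and only if it vanishes whenever every stage puts probability one on a single colour.

Such a choice determines paths from the heads of $e_w$ and $e_{w'}$ that agree at common stages. Every pair of paths that agree in this way arises from such a choice. The values of $r_w$ and $r_{w'}$ are then the indicators that these paths use $S_y$. ∎

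**Proof of Lemma 2.** The data determine $\alpha_uP(z,u)$, $\alpha_ub(u)$ and $\pi(\Lambda_z)=(P\mathbf 1)(z)$. Let $\theta'$ give the same data as $\theta$, and put $h_u=\alpha_u/\alpha'_u-1$. Then $1+h_u>\alpha_u$, and

$$P'(z,u)=P(z,u)(1+h_u),\qquad b'(u)=b(u)(1+h_u).$$

From $P'\mathbf 1=P\mathbf 1$ we get $Ph=0$. Since $T=\sum_ub(u)$, we get $T(\theta')=T(\theta)+b\cdot h$.

For the converse we use a Doob transform. Given an admissible $h$, put $f(w)=1+h_{u(w)}>0$ on $W$. Working backwards through the upstream positions, put

$$f(v)=\sum_{e:\,v\to v'}\theta_ef(v').$$

Then $f(w_0)=1+\mathbf 1^{\mathsf T}Ph=1$. For each upstream edge $e:v\to v'$ set $\theta'_e=\theta_ef(v')/f(v)$. Set $\alpha'_u=\alpha_u/(1+h_u)$, and rescale the other probabilities at $u$ to sum to $1-\alpha'_u$. Leave the downstream parameters unchanged. By (A), $\theta'\in\Theta$.

The probability of a history ending in $u$ is multiplied by $1+h_u$. Hence every treated path keeps its probability. Every record also keeps its probability, because $Ph=0$. The data are therefore unchanged, and $T$ changes by $b\cdot h$.

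Every sufficiently small vector in $\ker P$ is admissible. So the effect is identified if and only if $b$ annihilates $\ker P$. ∎

**Observing untreated outcomes.** In the situation described after Theorem 1, let $K_w$ be the outcome distribution after the unchosen edge at $w$. Fix any outcome distribution $K_0$. In the construction above, with $u=u(w)$, also put

$$K'_w=\frac{(1-\alpha_u)K_w+h_uK_0}{1-\alpha_u+h_u}.$$

This is a positive distribution for small $h$. The joint probability of being untreated with record $z$ and outcome $o$ changes by $K_0(o)(Ph)(z)=0$. So non-identification persists. Extra data cannot destroy identification. ∎

**Weights.** We shall use positive weights $t_e$ on the upstream edges, without requiring them to sum to one. Define $P(t)$, $P_c(t)$ and $b(t)$ by replacing the probability of each history with the product of its weights.

Let $Z(v)$ be the total weight of paths from $v$ to $W$, with $Z=1$ on $W$. For $e:v\to v'$, the rule $\theta_e=t_eZ(v')/Z(v)$ defines valid upstream parameters. Under them each history has probability equal to its weight divided by $Z(w_0)$.

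Consequently a minor of any of our matrices vanishes throughout $\Theta$ if and only if it vanishes for all positive weights and all downstream parameters. Otherwise it is nonzero almost everywhere, being a polynomial.

**Proof of Lemma 3.** We regard the weights as indeterminates.

*Layering.* Keep the upstream part of the graph and $W$. Add a vertex for each $u\in U$ and an edge $w\to u(w)$ for each $w$, with a date $L$ later than all others. Give the root level $0$, and every other vertex the latest date of an edge entering it. An edge $e:v\to v'$ then satisfies

$$\mathrm{level}(v)<\tau(e)\le\mathrm{level}(v').$$

Replace $e$ by a chain of edges between consecutive levels. Label the edge entering level $\tau(e)$ by $\{j:e\in S_j\}$, and label the rest of the chain by $\emptyset$. Each path from the root to $U$ now spells a word of $L$ labels. By (B), its word and its record determine each other.

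Give each edge of the layered graph its own indeterminate. This does not change which minors vanish. In one direction, set the extra indeterminates to one. In the other, multiply the weights along each chain, and absorb the weight of $w\to u(w)$ into the edges entering $w$.

Call two paths from the root to the same level *separated* if their words differ after every shared vertex. In particular their ends are distinct. Two paths sharing an interior vertex of a chain also share its final vertex. So pairwise separated paths to level $L$ correspond exactly to linkages.

*Upper bound.* Form the *unfolded network*. Its vertices are the pairs $(v,\omega)$, where $\omega$ is a word of length $L-\mathrm{level}(v)$. For each edge $e:v\to v'$ with label $a$, it has edges $(v,a\omega)\to(v',\omega)$ of weight $t_e$. Its sources are the vertices at level $0$, and its sinks are those at level $L$.

Root-to-$U$ paths correspond bijectively to source-to-sink paths, by attaching to each vertex the word still to come. Two paths are separated if and only if their lifts are vertex-disjoint. Also, $P(t)(z,u)$ is the total weight of the paths from the source for $z$ to the sink for $u$.

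By the Lindström–Gessel–Viennot lemma [5,13], a $k\times k$ minor of such a matrix is a signed sum of the weights of systems of $k$ vertex-disjoint paths. So the rank is at most $\nu$.

*Lower bound.* Weights are repeated in the unfolded network, so we must rule out cancellation. Let $\mu_1,\dots,\mu_k$ be pairwise separated paths from the root to level $l$. Let $N_{ij}$ be the total weight of the paths from the root that have the word of $\mu_i$ and end where $\mu_j$ ends. We prove by induction on $l$ that $\det N\neq0$. For $l=0$ we have $k\le1$, and the claim is clear.

For $l>0$, let $e_j$ be the last edge of $\mu_j$ and $a_j$ its label. The heads of the $e_j$ are distinct. Set the weights of all other edges entering level $l$ to zero. Then $N_{ij}=0$ if $a_i\ne a_j$. If $a_i=a_j$, then $N_{ij}$ is $t_{e_j}$ times the corresponding entry for the paths with their last edges removed.

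The matrix is now block diagonal, with one block for each label. Within a block the shortened paths are still pairwise separated, since the same label was removed from each. By induction every block has nonzero determinant. Hence $\det N\ne0$. Taking $l=L$ proves the assertions about $P$.

For $P^+$, label the edge $w\to u(w)$ by the class of $w$ and repeat the argument. Pairwise separated paths to level $L$ then correspond exactly to weak linkages. ∎

**Proof of Theorem 1.** (i) The row space of $P^+$ contains that of $P$, and contains $b$. If $\operatorname{rank}P=\nu=\nu^+$, the two row spaces coincide by Lemma 3. Lemma 2 then gives identification.

Multiplying (3.1) by $\pi(\Lambda(u))$ turns it into $\sum_zg(z)P(z,u)=b(u)$. This is solvable, and summing over $u$ gives (3.2). By Lemma 3, the rows indexed by a largest linkage span the row space almost everywhere.

(ii) It suffices to find a minor of order $\nu+1$ of the stacked matrix $[P;b]$ that does not vanish identically. Then $b$ is outside the row space of $P$ almost everywhere, and Lemma 2 applies.

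Suppose there is no such minor. Fix downstream parameters for which the $r_c$ are distinct. Then $[P(t);b(t)]$ has rank at most $\nu$ for all positive weights $t$. Fix positive $t$ for which $P(t)$ and $P^+(t)$ have ranks $\nu$ and $\nu^+$.

Take $\kappa\in(0,\infty)^m$ and $s\in\mathbb R$. For each $j$, multiply the weights of the edges in $S_j$ by $\kappa_j$. For each $c$, multiply the weights of the edges entering positions of class $c$ by $\exp(sr_c)$. By (B), a history uses at most one edge of each $S_j$. So a history with record $z$ and class $c$ gains the factor $\kappa^z\exp(sr_c)$, where $\kappa^z=\prod_{j\in z}\kappa_j$.

Put

$$A(s)=\sum_c\exp(sr_c)\,P_c(t).$$

Under the new weights, row $z$ of $P$ is $\kappa^zA(s)(z,\cdot)$, and $b$ is

$$\sum_z\kappa^z\,\dot A(s)(z,\cdot),$$

where the dot denotes differentiation in $s$.

On an interval around $0$, the matrix $A(s)$ has rank exactly $\nu$. There the displayed vector must lie in the row space of $A(s)$ for every $\kappa$. The monomials $\kappa^z$ are linearly independent. Hence every row of $\dot A(s)$ lies in that row space.

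It follows that $\dot A=BA$, where $B=\dot AA^\dagger$ and $A^\dagger$ is the Moore–Penrose inverse. The matrix $B$ is continuous in $s$ because the rank of $A$ is constant.

Let $h\in\ker P(t)$. The function $\phi(s)=A(s)h$ satisfies $\dot\phi=B\phi$ and $\phi(0)=0$. So it vanishes on the interval:

$$\sum_c\exp(sr_c)\,P_c(t)h=0.$$

Exponentials with distinct rates are linearly independent, so $P_c(t)h=0$ for every $c$. Thus $\ker P(t)\subseteq\ker P^+(t)$. This gives $\nu^+\le\nu$, a contradiction. ∎

**Proof of Corollary 1.** Suppose the effect is identified almost everywhere. By Theorem 1, $\nu=\nu^+$, so $\ker P=\ker P^+$ almost everywhere.

Since treated positions are observed, each $r_c$ is determined by the data. Moreover any $\theta'$ giving the same data satisfies $P'_c(z,u)=P_c(z,u)(1+h_u)$, with $h$ as in Lemma 2. As $P_ch=0$, the probability $\pi(\Lambda(c))=\mathbf 1^{\mathsf T}P_c\mathbf 1$ is unchanged. The converse follows from $T=\sum_cr_c\pi(\Lambda(c))$. ∎

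**Proof of Proposition 1.** Renumber the dates consecutively, so that the layered graph has a polynomial number $N$ of edges. Given a linkage of size $k\ge0$, we either enlarge it or show that it is largest.

Let $\Sigma$ consist of the empty word and all suffixes of the words of the linkage. Call a vertex $(v,\omega)$ of the unfolded network *old* if $\omega\in\Sigma$. Keep the old vertices, the edges entering them, and the tails of those edges. Call a tail *new* if it is not old.

This subnetwork has at most $\max(k,1)N$ edges. Take as its sources the new vertices and the $k$ old vertices at level $0$. The current linkage gives $k$ disjoint paths, which use all the old sources.

Suppose a larger linkage exists. Follow its lifts backwards from their sinks until they reach a source of the subnetwork. This gives more than $k$ disjoint paths, so the usual search with unit vertex capacities finds an augmenting path.

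Conversely, suppose an augmenting path is found. Augmentation keeps the used sources in use. It therefore yields $k+1$ disjoint paths, of which $k$ start at the old sources and one at a new vertex $(v,\omega)$. All their other vertices are old, since new vertices have no entering edges in the subnetwork.

Extend the last path backwards along any path from $w_0$ to $v$. The added vertices carry words ending in $\omega\notin\Sigma$. As $\Sigma$ is closed under taking suffixes, none of them is old. We obtain a linkage of size $k+1$.

At most $|U|$ augmentations occur. Weak linkages are found in the same way, using the class labels.

To find the classes in general, evaluate the polynomials $r_w$ by backward recursion at a random point, and compare the values. This is the test of [1] for read-once branching programs.

If the stages are numbered increasingly, search directly for the two paths of Lemma 1. A state consists of two vertices and two bits recording the use of $S_y$. Advance the path whose stage has the lower number, with the sink numbered last. When the stages are equal, advance both paths along the same colour. There are polynomially many states. ∎

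**Proof of Corollary 2.** Let $a$ be a chosen edge of round $j-1$, or the root if $j=1$. Let $G_j(a;z,w)$ be the probability, starting from $a$, of reaching $w\in W_j$ with intervening record $z$. The data are equivalent to the collection of quantities

$$\alpha_{u(w)}G_j(a;z,w),\qquad\sum_wG_j(a;z,w),\qquad r_w\quad(w\in W_n).$$

Up to positive multiples and repetition, the nonzero rows of $P$ for $\mathcal C_j$ are the nonzero vectors $u\mapsto\sum_{w\in u}G_j(a;z,w)$. The same holds for $P^+$, with each sum restricted to a class.

Suppose $\nu=\nu^+$ in every $\mathcal C_j$. For almost every $\theta$ we have $\ker P=\ker P^+$ in all of them. Let $\theta'$ give the same data, and define $h$ on round $j$ as in Lemma 2. Then $G'_j(a;z,w)=G_j(a;z,w)(1+h_{u(w)})$ and $Ph=0$. Hence $P^+h=0$.

So from each $a$, the probability of reaching each response class of round $j$ is the same under $\theta$ and $\theta'$. Backward induction on $j$ shows that all manipulated response probabilities agree, and finally that $T(\theta')=T(\theta)$.

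Now suppose $\nu<\nu^+$ in some $\mathcal C_j$. For almost every $\theta$ there is a small $h$ with $Ph=0$ and $b\cdot h\ne0$. Apply the construction of Lemma 2 in $\mathcal C_j$. The description of the rows shows that $f=1$ at the head of every $a$ of round $j-1$, and hence at all positions up to and including that round.

Only the parameters between rounds $j-1$ and $j$, and those of $W_j$, are altered. The displayed quantities are unchanged, while the effect changes by $b\cdot h$. ∎

**Proof of Theorem 2.** For $h\in\mathbb R^U$, define $h(w)=h_{u(w)}$ and $k(w)=h_{u(w)}r_w$ on $W$. Extend both functions upstream by

$$h(v)=\sum_{e:\,v\to v'}\theta_eh(v'),\qquad k(v)=\sum_{e:\,v\to v'}\theta_ek(v').$$

Then $k(w_0)=b\cdot h$.

We first show that $Ph=0$ if and only if $h(\cdot)$ vanishes on $O$. For $a\in O$, let $h^\circ(a)$ be the contribution to $h(a)$ from paths that meet no later member of $O$. If $a$ is the last position in a record $z$, then $(Ph)(z)$ is a positive multiple of $h^\circ(a)$. If $a$ is last in no record, then $h^\circ(a)=0$. Thus $Ph=0$ if and only if $h^\circ$ vanishes on $O$. Finally, $h(a)$ equals $h^\circ(a)$ plus a linear combination of values of $h$ at later members of $O$. The claim follows by backward induction.

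*Sufficiency.* Suppose there is no confounding signing, and let $Ph=0$. The signs of the $h(v)$ form a signing.

Let $v$ be an upstream position with a child of nonzero sign. Paths from $v$ through nonzero positions to $W$ exist, and they all end in one class. Let $\rho(v)$ be the response probability of that class. Put $\rho(w)=r_w$ on $W$, and $\rho=0$ elsewhere.

Then $\rho(v')=\rho(v)$ whenever $v'$ is a nonzero child of $v$. Backward induction gives $k(v)=\rho(v)h(v)$. Therefore $b\cdot h=k(w_0)=0$, and Lemma 2 gives identification.

*Necessity.* Let $\sigma$ be a confounding signing, and let $h_u$ be the sign of stage $u$. Fix downstream parameters for which the $r_c$ are distinct. Define $h(\cdot)$ and $k(\cdot)$ using weights $t$ in place of $\theta$. Normalising the weights only divides their values at $v$ by $Z(v)$.

By conditions 2 and 3 of Definition 4, we can choose positive weights so that $h(v)=\sigma(v)$ at every position. Suppose the effect is identified everywhere. Then $k(w_0)=0$ for every such choice.

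Perturb the weights of the edges $e:v\to v'$ leaving one upstream position $v$ by a small vector $\delta$ with $\sum_e\delta_e\sigma(v')=0$. No value of $h$ changes. The value $k(w_0)$ changes by a positive multiple of $\sum_e\delta_ek(v')$, so this sum must vanish.

Since this holds for all such $\delta$, there is a number $\rho(v)$ with $k(v')=\rho(v)\sigma(v')$ for every child $v'$ of $v$. It follows that $k(v)=\rho(v)\sigma(v)$. The same identity holds on $W$ with $\rho(w)=r_w$. Hence $\rho(v')=\rho(v)$ for every nonzero child $v'$.

Following the two paths of Definition 4 now shows that two different classes have equal response probabilities. This is a contradiction.

*Complexity.* A confounding signing, its two paths and the witness of Lemma 1 form a certificate of polynomial size. So the problem is in coNP.

For hardness, we use the NP-complete problem of two-colouring a hypergraph so that no hyperedge is monochromatic [14]. Let $W$ consist of uncoloured positions $q,q'$, together with $w_i,w'_i$ for each hypergraph vertex $i$. For each of the sets

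$$\{q,q'\},\qquad\{w_i,w_i'\},\qquad\{q,w_i,w'_i\},\qquad\{w_i:i\in F\}\quad(F\text{ a hyperedge}),$$

give the root an observed child whose children are the members of that set. Send the chosen edge of $q'$ to one uncoloured binary outcome position, and all other chosen edges to a second. Send the unchosen edges to the sink. Then $q'$ forms one class and the remaining positions form another.

A signing is confounding exactly when $q$ and $q'$ have nonzero signs. The second and third sets then force $w_i$ and $w'_i$ to have opposite nonzero signs. The last sets force both signs to occur in every hyperedge. Conversely, every proper two-colouring extends to such a signing. ∎

**Proof of Proposition 2.** The proof of Lemma 2 applies unchanged to the enlarged parameter set.

Suppose the condition holds. If two histories with record $z$ end in different classes, they end in the same stage, and every other history with record $z$ must also end in that stage. So the histories with record $z$ all end in one stage, or all end in one class. In either case, when $\pi(\Lambda_z)>0$,

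$$\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)=\sum_w\pi(\Lambda(w)\mid\Lambda_z)\,r_w .$$

Averaging over $z$ gives the Back Door formula, and hence identification.

Suppose instead that two histories with the same record end at $w$ and $w'$, in different stages and different classes. Let $v$ be their last shared position. Their sections after $v$ have the same record. Otherwise some $S_j$ would be used before $v$ by one history and after $v$ by the other, and joining those parts would contradict (B).

Put probability one on a path to $v$, and probability one half on each of the two sections. Choose downstream parameters with $r_w\ne r_{w'}$. The columns of $P$ for $u(w)$ and $u(w')$ are equal, while the corresponding entries of $b$ differ. By Lemma 2 the effect is not identified. ∎

**Proof of Theorem 3.** We first simplify the matrix. To remove an entry $-1$ at $(i,j)$, replace it by $0$ and add a new row and column, indexed by $*$. Put ones at $(i,*)$, $(*,j)$ and $(*,*)$, and zeros elsewhere in that row and column. Taking a Schur complement shows that the determinant is unchanged.

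Next replace every $1$ by a single new indeterminate. This homogenises the determinant, and preserves whether it vanishes. We may thus assume that $M$ is an $n\times n$ matrix of zeros and indeterminates, with no zero row or column.

In both constructions, each $w\in W$ is uncoloured, and its chosen edge leads to an uncoloured binary outcome position of its own. So the $r_w$ are free parameters. We shall obtain a matrix $Q$, not depending on the $r_w$, such that the effect is identified if and only if $b$ annihilates $\ker Q$.

If $\ker Q=0$, the effect is identified. If $0\ne h\in\ker Q$, then $b\cdot h=\sum_w\pi(\Lambda(w))h_wr_w$ is nonzero for almost all $r$. By Fubini's theorem it therefore suffices to arrange that $Q$ has full column rank almost everywhere if $\det M\not\equiv0$, and nowhere otherwise.

*(a)* Let $W=\{w_1,\dots,w_n,w_*\}$. The root has children $v_1,\dots,v_n$ and $w_*$. The $v_j$ form one stage, with edges indexed by the rows $i$ and probabilities $\varphi_i$.

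If $M_{ij}=0$, edge $i$ from $v_j$ leads to $w_j$. Otherwise it leads to a position $v_{ij}$ with two edges, both ending at $w_j$, the first of which belongs to $S_i$. Positions $v_{ij}$ with the same entry $\xi=M_{ij}$ form a stage, whose first edge has probability $\tilde\xi$. These events are dated. Outcome positions and unchosen edges lead to the sink.

Lemma 2 remains valid, because the function $f$ is constant on each branch from the root. Among the upstream probabilities, its construction alters only those at the root. We therefore take $Q=P$. We have

$$P(\{i\},w_j)=\varphi_i\,M_{ij}(\tilde\xi)\,\pi(\Lambda(w_j)),$$

and the column for $w_*$ is nonzero only in the row for the empty record. So $P$ has full column rank exactly when $\det M(\tilde\xi)\ne0$.

*(b)* Let $i$ range over the rows of $M$, $j$ over its columns, $\gamma$ over its nonzero cells, and $\xi$ over the indeterminates occurring in it.

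The children of the root are observed positions $a_j$ and $a_\gamma$. Each of them has a common unobserved position $a_*$ as a child. Downstream there are observed positions $d_0,d_\gamma,d_\xi,d_i$, all leading to the sink. There are also the following unobserved downstream positions:

- $D_i$, with children $d_0$ and the $d_\gamma$ for $\gamma$ in row $i$;
- $D_\xi$, with children $d_0$ and $d_\xi$;
- $D_*$, with children all the $d_\xi$ and all the $d_i$.

Consider pairs $(a,d)$ of an observed upstream and an observed downstream position. Call the pairs $(a_j,d_0)$ *live*. For each cell $\gamma=(i,j)$ with entry $\xi$, also call the following five pairs live:

$$(a_j,d_\gamma),\quad(a_\gamma,d_\gamma),\quad(a_\gamma,d_0),\quad(a_\gamma,d_\xi),\quad(a_\gamma,d_i).$$

Make a list consisting of all the pairs that are not live, the pairs $(a_*,d_i)$, and, for each such $\gamma$, the five pairs

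$$(a_j,D_i),\quad(a_*,d_\gamma),\quad(a_\gamma,D_i),\quad(a_\gamma,D_\xi),\quad(a_\gamma,D_*).\tag{A.1}$$

For each listed pair create a position $w\in W$ whose only parent is the first member. Its unchosen edge, and both edges of its outcome position, lead to the second member.

Let $K(w,d)$ be the probability of reaching the observed position $d$ from $w$. It does not depend on treatment or outcome, and the treated units determine it. Put

$$Q((a,d),w)=\pi(\Lambda(a)\cap\Lambda(w))\,K(w,d).$$

The distribution of $(a,d)$ over all units is $Q\mathbf 1$. The data consist of this distribution and the probabilities of the treated paths. The proof of Lemma 2 therefore applies with $Q$ in place of $P$.

If $M$ has $E$ nonzero cells, there are $n+5E$ live pairs. The list has $n+5E$ members besides the pairs that are not live. So $Q$ is square.

Let $\zeta$ be a left null vector of $Q$, and put $\eta(a,d)=\pi(\Lambda(a)\cap\Lambda(a_*))\,\zeta(a,d)$. The columns for pairs that are not live force $\eta$ to vanish on those pairs. Write $s_j=\eta(a_j,d_0)$, and write $\theta(D,d)$ for the probability of the edge from $D$ to $d$. Taken in order, the five columns (A.1) say precisely that

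$$\begin{aligned}
\eta(a_j,d_\gamma)&=-s_j\,\theta(D_i,d_0)/\theta(D_i,d_\gamma),\\
\eta(a_\gamma,d_\gamma)&=-\eta(a_j,d_\gamma),\\
\eta(a_\gamma,d_0)&=-s_j,\\
\eta(a_\gamma,d_\xi)&=s_j\,\theta(D_\xi,d_0)/\theta(D_\xi,d_\xi),\\
\eta(a_\gamma,d_i)&=-s_j\,\tilde\xi/\theta(D_*,d_i),
\end{aligned}$$

where

$$\tilde\xi=\theta(D_*,d_\xi)\,\theta(D_\xi,d_0)/\theta(D_\xi,d_\xi).$$

The remaining column $(a_*,d_i)$ says that the values $\eta(a_\gamma,d_i)$ sum to zero over row $i$. That is, $\sum_jM_{ij}(\tilde\xi)s_j=0$.

Hence $Q$ is nonsingular exactly when $\det M(\tilde\xi)\ne0$. The $\tilde\xi$ are rational functions of $\theta$, and together take every vector of positive values. So this determinant is nonzero almost everywhere if $\det M\not\equiv0$, and is zero everywhere otherwise. ∎
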